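# Approximate Preference Elicitation for the Single Crossing Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a single crossing profile of $n\ge m$ voters over $m$ candidates exactly takes $\Omega(m^2)$ comparison queries. We ask how many queries are needed if every vote may be reported with its candidates misplaced by $k$ positions on average. With random access to the voters and a known single crossing order, we show that the randomized query complexity is $\tilde\Theta(m+\min\{mn,\,m^2/k^2\})$ for $1\le k\le m/1000$, where logarithmic factors in $m$ and $n$ are suppressed. Thus, for about the price of eliciting one vote, we can learn every vote to within $\sqrt m$ positions per candidate on average.

For the same range of $k$, we determine the randomized query complexity up to logarithmic factors for every fixed $\ell_p$ measure of displacement, for known and unknown orders, and for random and sequential access. All our algorithms run in polynomial time.

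## 1 Introduction

When there are many candidates, voters cannot be expected to submit complete rankings. A common remedy is to ask them to compare selected pairs, and to use structure in the electorate to infer the remaining comparisons. One classical structure is the *single crossing* property [Mir71, Rob77]: the voters can be lined up so that opinion on each pair of candidates changes at most once along the line.

Dey and Misra [DM16] studied the exact elicitation of such profiles. If the line is known and any voter can be queried at any time, they use $O(m^2\log n)$ queries. The quadratic dependence on $m$ is unavoidable for $n\ge m$ [AA92]. However, a user who is ranking thousands of items seldom needs to know whether an item is in position 700 or 710. This suggests a question: *how much of a single crossing profile can be learned with far fewer than $m^2$ queries?*

Suppose we accept an average displacement of $k$ positions in each vote. A natural approach is to sort the votes of about $m/k$ well spaced voters and copy them to their neighbours. This takes about $m^2/k$ queries. We show that this cost is unavoidable under sequential access when $n\ge m/k$. Under random access with a known order, about $m+m^2/k^2$ queries suffice.

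More generally, we measure the error of a vote by the $p$-th power mean of the displacements. The cases $p=1,2,\infty$ correspond to Spearman's footrule, Spearman's rho, and the maximum displacement. Put $\theta=1-1/p$ and

$$
F=m+\min\left\{mn,\ \frac{m^2}{k^{2/(1+\theta)}},\ m^2\left(\frac{(n/m)^\theta}{k}\right)^{2/(1+2\theta)}\right\},
\qquad s=\min\{m,(m/k)^p\},
$$

with $s=m$ for $p=\infty$. Table 1 lists our results.

| Ordering | Access model | Footrule ($p=1$) | Any fixed $p$ | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Known | Random | $m+\min\{mn,\frac{m^2}{k^2}\}$ | $F$ | Theorem 2 | Theorem 3 |
| Known | Sequential (single crossing or any order) | $\frac{mn}k+\min\{mn,\frac{m^2}{k}\}$ | $ns+m\min\{n,s\}$ | Theorem 5 | Theorem 4 |
| Unknown | Sequential (any order) | $\frac{mn}k+\min\{mn,\frac{m^2}{k}\}$ | $ns+m\min\{n,s\}$ | Theorem 5 | Theorem 4 |
| Unknown | Random | $m+\frac{mn}k+\min\{mn,\frac{m^2}{k^2}\}$ | $ns+F$ | Theorem 6 | Theorem 7 |

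*Table 1: Randomized query complexity of eliciting every vote with error at most $k$, for all $n\ge1$ and $1\le k\le m/1000$. The upper bounds omit a factor $(\log m)^{O(1)}\log 2n$. The lower bounds omit constants only.*

### 1.1 Related Work

Conitzer [Con09] studied comparison queries for single peaked preferences. We use the access models of Dey and Misra [DM16], whose results concern exact elicitation. To our knowledge, the tradeoff between queries and displacement has not been studied for single crossing profiles.

A single crossing profile with a known order is a totally monotone matrix once its columns are arranged according to the first vote. Sorting and selection in the rows of such matrices were studied by Kravets and Park [KP91] and by Alon and Azar [AA92]. Mansour, Park, Schieber and Sen [MPSS93] find an approximate median of every row in nearly linear time.

The closest technical work is by Chan [Cha21]. He selects an entry of a prescribed rank from each row of an $m\times m$ totally monotone matrix in $\tilde O(m^{4/3})$ time and proves a nearly matching lower bound, using incidences between points and pseudolines (see also [AS05]). Our Lemma 7(b) and Lemma 8 are bounds of this same type, and the latter adapts Erdős's grid example for the Szemerédi–Trotter theorem [ST83]. Our footrule algorithm goes below the incidence bound. For locating $m/k$ quantiles in each of $m/k$ votes, that bound is $m^2/k^{4/3}$, against our $m^2/k^2$.

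We also use spanning paths of low crossing number [CW89]. The idea of finding short trees and paths by sampling at several scales appears in [HI00, DKP23]. Random halving along a low crossing matching comes from Matoušek, Welzl and Wernisch [MWW93].

### 1.2 Contributions

Our main contribution is the footrule algorithm of Theorem 1, for a known order and random access. In terms of Kendall's tau, it learns every vote to within $\varepsilon m^2$ swaps using $\tilde O(m+1/\varepsilon^2)$ queries in total. It rests on a recursion that halves the candidates and splits the voters at the same time, so that every level obeys the same bounds on cost and on error.

In the same model, we show that combining this algorithm with one for the maximum displacement is optimal for every $p$, up to logarithmic factors. For $n\ge m$ the complexity simplifies to
$$F=m+m^2/k^{2p/(2p-1)},$$
so the exponent of $k$ is $2$, $4/3$ and $1$ for $p=1$, $2$ and $\infty$.

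Finally, we settle the other models. Approximation separates random from sequential access even when the order is unknown: for $p=1$ and $n=k=\sqrt m$, their complexities are $\tilde\Theta(m)$ and $\tilde\Theta(m^{3/2})$.

## 2 Preliminaries

The voters are $[n]=\{1,\dots,n\}$, and $\mathcal C$ is a set of $m\ge2$ candidates. We identify the vote of voter $t$ with its position vector $P_t$, where $P_t(x)=1$ means that $x$ is her favourite. For $v\in\mathbb R^{\mathcal C}$, write
$$|v|=\sum_x|v(x)|,\qquad \|v\|_p=\Big(\frac1m\sum_x|v(x)|^p\Big)^{1/p},\qquad \|v\|_\infty=\max_x|v(x)|.$$
Let $K(P,R)$ be the number of pairs that rankings $P$ and $R$ order differently. Diaconis and Graham [DG77] proved that
$$K(P,R)\le|P-R|\le2K(P,R).\tag{1}$$

Logarithms are to base 2 unless written $\ln$. The notation $\tilde O$ hides a factor $(\log 2m)^{O(1)}\log 2n$. Constants may depend on $p$.

**Single Crossing Domain.** A profile is single crossing with respect to an order of the voters if the comparison between any two candidates changes at most once along that order. We then say that the two candidates *cross* where the comparison changes. The property survives the deletion of voters or candidates. Such a profile has at most $\binom m2+1\le m^2$ distinct votes.

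If the order is known, we take it to be $1,\dots,n$. The *spread* of an interval of voters is the number of pairs that cross inside it. It equals the distance $K$ between the first and last votes of the interval. We denote the spread of the whole profile by $X$.

**Problem Formulation.** A query asks one voter to compare two candidates.

**Definition 1** ($(k,p)$-Elicitation). Given query access to a single crossing profile, output rankings $R_1,\dots,R_n$ such that, with probability at least $2/3$, we have $\|R_t-P_t\|_p\le k$ for all $t$ simultaneously.

The output need not be single crossing. Query complexity is the worst case number of queries. We may bound expected numbers of queries instead, since stopping at 100 times such a bound adds at most $0.01$ to the failure probability.

One vote can be sorted with $O(m\log m)$ queries. The next observation lets us estimate positions by arbitrary real numbers.

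**Observation 1.** *Let $R$ rank the candidates by increasing value of $v\in\mathbb R^{\mathcal C}$, with ties broken arbitrarily. Then $\|R-P\|_p\le2\|v-P\|_p$ for every ranking $P$ and every $p\in[1,\infty]$.*

Indeed, by convexity, exchanging two candidates that are out of order with respect to $v$ does not increase the distance from a ranking to $v$. Hence $\|R-v\|_p\le\|P-v\|_p$, and the triangle inequality applies.

**Model of Input.** Under *random access*, queries to different voters may be interleaved freely. Under *sequential access*, voters arrive one at a time and cannot be queried after the next one arrives. The output is due only at the end. The arrival order is either a single crossing order or a worst case order.

**Tools.** Let $\hat\rho$ be the mean of $r$ independent Bernoulli variables with mean $\rho$, and let $\eta>0$. By the Chernoff bounds, except with probability at most $2e^{-\eta r/8}$,
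$$\hat\rho\le2\rho+\eta\quad\text{and}\quad\rho\le2\hat\rho+\eta.\tag{2}$$

A set family $\mathcal F$ *shatters* a set $A$ if every subset of $A$ equals $A\cap B$ for some $B\in\mathcal F$. Pajor's lemma [Paj85] states that a finite family $\mathcal F$ shatters at least $|\mathcal F|$ sets.

When proving a lower bound against a random profile, we may fix the algorithm's coins. We then use the following consequence of symmetry.

**Observation 2.** *Suppose an algorithm adaptively reveals some of a collection of independent fair bits and guesses the others. Given any history that leaves $u$ bits unrevealed, at least $u/2$ guesses are wrong with probability at least $1/2$.*

## 3 Results

We first treat a known order, which contains the main algorithm. We then turn to an unknown order.

### 3.1 Results: Known Single Crossing Order

We assume random access up to and including Theorem 3. Our first step divides the voters into intervals of small spread.

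**Lemma 1.** *For every integer $w\ge1$, we can partition the voters into at most $w$ intervals of spread at most $X/w$ using $\tilde O(wm)$ queries.*

*Proof.* The function $t\mapsto K(P_1,P_t)$ is nondecreasing, and its increase over an interval is the spread of that interval. One value can be computed by sorting. Use binary search to find where the function first exceeds each of $X/w,\dots,(w-1)X/w$, and start a new interval there. ∎

For a voter $t$ and a candidate $z$, the *cut* $(t,z)$ is the set $\{x:P_t(x)\le P_t(z)\}$. A *random cut* has $t$ and $z$ independent and uniform. It separates $x$ from $y$ with probability
$$\rho(x,y)=\frac1{mn}\sum_t|P_t(x)-P_t(y)|.$$
This is a metric on the candidates. For a list $\pi=(x_1,\dots,x_m)$ of all the candidates, put
$$\operatorname{len}(\pi)=\sum_{i<m}\rho(x_i,x_{i+1}).$$
Thus $\operatorname{len}(\pi)$ is the expected number of consecutive pairs that a random cut separates. We show that a short list makes cuts cheap to determine.

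**Lemma 2.** *Given $\pi$, after $\tilde O(m)$ preliminary queries, any cut can be determined with $O((1+a)\log m)$ queries, where $a$ is the number of consecutive pairs of $\pi$ that it separates.*

*Proof.* Build a balanced binary tree with leaves $x_1,\dots,x_m$, and identify each node with the set $S$ of leaves below it. We compute every voter's best and worst member of every node.

By single crossingness, each candidate is best in $S$ for an interval of voters. The answers for the two children of $S$ therefore divide the voters into at most $|S|$ intervals, on each of which only two fixed candidates compete. One binary search per interval gives the answers for $S$. Worst members are found in the same way. The total cost is $O(m\log m\log2n)$.

To determine the cut $(t,z)$, start at the root. At a node $S$, ask voter $t$ to compare $z$ with her best and worst members of $S$. If $S$ lies entirely inside or entirely outside the cut, stop. Otherwise visit both children. Every node at which we continue contains a separated consecutive pair, and each such pair lies in $O(\log m)$ nodes. ∎

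Next we show that short lists exist, by finding a light spanning tree. The dependence on the spread is essential for our recursion. Put $\lambda=1+\sqrt{X/m}$.

**Lemma 3.** *The candidates have a spanning tree of $\rho$-weight $O(\lambda\log^2m)$.*

*Proof.* We claim that every set $S$ of $i\ge2$ candidates contains a pair at distance at most $64\lambda(\ln m)/i$. The lemma follows by repeatedly joining such a pair and deleting one of its members.

Since $\rho\le1$, we may assume $i\ge16\lambda$. Define the range of $x$ to be $\max_tP_t(x)-\min_tP_t(x)$. It is at most the number of candidates that cross $x$, so the ranges sum to at most $2X$. Hence at least $i/2$ members of $S$ have range at most $D=4X/i$. Call these members *slow*.

Draw $r=\lfloor i/(16\lambda)\rfloor\ge i/(32\lambda)$ independent random cuts. The $a$-th cut consists of the top $j_a$ candidates of a voter $t_a$, where the $j_a$ are independent and uniform in $[m]$. The *signature* of a candidate is the set of indices of the cuts that contain it. Let $\mathcal F$ be the family of signatures of slow candidates.

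No three indices are shattered by $\mathcal F$. To see this, order the three cuts by their voters. Two candidates with membership patterns $101$ and $010$ would have to cross twice.

Now suppose that $\{a,b\}$ is shattered, with $j_a\le j_b$. Some slow $x$ satisfies $P_{t_a}(x)\le j_a$ and $P_{t_b}(x)>j_b$. Therefore $|j_a-j_b|+1\le D$, an event of probability at most $2D/m$. Pajor's lemma gives
$$\mathbb E|\mathcal F|\le1+r+\frac{r^2D}{m}\le\frac i{16}+\frac i{16}+\frac i{64}<\frac i4.$$

With probability greater than $1/2$ we thus have $|\mathcal F|<i/2$, and two slow candidates share a signature. If all distances in $S$ exceeded $2(\ln m)/r$, this would have probability at most $\binom m2e^{-2\ln m}<1/2$. So some distance is at most $2(\ln m)/r\le64\lambda(\ln m)/i$. ∎

To find a short list we need to sample cuts, and to sample cuts cheaply we need a short list. We improve the two in alternation.

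**Lemma 4.** *With an expected $\tilde O(m)$ queries, we can find a list $\pi$ with $\mathbb E\operatorname{len}(\pi)=O(\lambda\log^2m)$.*

*Proof.* Compute $\lambda$ by sorting the first and last votes, and let $\pi_0$ be any list. For $i=1,\dots,\lceil\log(m/\lambda)\rceil$, do the following.

1. Draw $r_i=\lceil24\cdot2^i\ln m\rceil$ fresh random cuts, and determine them by Lemma 2 using $\pi_{i-1}$.
2. Let $\hat\rho(x,y)$ be the fraction of these cuts that separate $x$ and $y$.
3. Let $\pi_i$ be a preorder traversal of a minimum spanning tree $T_i$ for $\hat\rho$.

Let $T^*$ be the tree from Lemma 3. Except with probability at most $1/m$, inequalities (2) hold for all pairs with $\eta=2^{-i}$. In that case, using the triangle inequality in the first step,
$$\operatorname{len}(\pi_i)\le2\rho(T_i)\le4\hat\rho(T_i)+2m\eta\le4\hat\rho(T^*)+2m\eta\le8\rho(T^*)+6m\eta.$$
Every list has length at most $m$. Hence, for every $i\ge0$,
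$$\mathbb E\operatorname{len}(\pi_i)=O(\lambda\log^2m+m2^{-i}).$$
The last list is therefore as short as required.

Round $i$ spends $\tilde O(m)$ preliminary queries. Its cuts cost an expected $O\big(r_i(1+\mathbb E\operatorname{len}(\pi_{i-1}))\log m\big)$ queries, which is $O(m\log^4m)$ because $2^i\le2m/\lambda$. There are $O(\log m)$ rounds. ∎

We can now present the main recursion. Neighbours in a short list occupy similar positions, so one of them can stand in for both. Keeping a random member of each pair divides the expected spread by four, and splitting the voters divides it by two more. The ratio $X/m$ thus falls by a factor of four, which halves the error $\sqrt{X/m}$. This exactly compensates for the fact that each position in the smaller profile stands for two.

> **Algorithm 1: Halve**
>
> **Input:** A single crossing profile whose number $m$ of candidates is a power of two.
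> **Output:** An estimate $v_t\in\mathbb R^{\mathcal C}$ of every $P_t$.
>
> 1. Sort the first and last votes and compute $X$. If $X\le m$, return $v_t=P_1$ for all $t$.
> 2. Find a list $\pi=(x_1,\dots,x_m)$ by Lemma 4.
> 3. Choose a representative of each pair $\{x_{2i-1},x_{2i}\}$ independently and uniformly. Let $\mathcal C'$ be the set of representatives, and let $f(x)$ represent the pair containing $x$.
> 4. By Lemma 1, split the voters into at most two intervals of spread at most $X/2$.
> 5. Run Halve on each interval restricted to $\mathcal C'$, obtaining vectors $v'_t$.
> 6. Return $v_t(x)=2v'_t(f(x))$.

**Lemma 5.** *Algorithm 1 makes an expected $\tilde O(m)$ queries. For an absolute constant $c$, its output satisfies*
$$\mathbb E\,\frac1n\sum_t|v_t-P_t|\le c\sqrt{mX}\,\log^3(2m).$$

*Proof.* At depth $i$ there are at most $2^i$ calls, each with $m/2^i$ candidates. Lemmas 1 and 4 give the query bound.

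We prove the error bound by induction on $m$. If $X\le m$, which includes the case $m=2$, then (1) gives $|P_1-P_t|\le2X\le2\sqrt{mX}$. So assume $X>m$.

Let $P'_t$ be the position vector of vote $t$ restricted to $\mathcal C'$, and put
$$G_t=|P_t\circ f-P_t|=\sum_{i\le m/2}|P_t(x_{2i-1})-P_t(x_{2i})|.$$
Ranking the candidates by $P_t\circ f$ places the pair represented by $y$ in positions $2P'_t(y)-1$ and $2P'_t(y)$. By Observation 1,
$$|2P'_t\circ f-P_t|\le2G_t+m/2.$$
Each representative stands for two candidates, so $|v_t-2P'_t\circ f|=4|v'_t-P'_t|$. Consequently,
$$|v_t-P_t|\le2G_t+m/2+4|v'_t-P'_t|.\tag{3}$$

The average of $G_t$ over the voters is at most $m\operatorname{len}(\pi)$. By Lemma 4 and $X>m$, the first two terms of (3) have expected average at most $c'\sqrt{mX}\log^2m$, for an absolute constant $c'$.

Consider either interval from step 4, and let $X'$ be its spread on $\mathcal C'$. Any two candidates both survive with probability at most $1/4$, so $\mathbb EX'\le X/8$. By induction and Jensen's inequality, the last term of (3) has expected average over this interval at most
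$$4c\sqrt{\frac m2\cdot\frac X8}\,\log^3m=c\sqrt{mX}\log^3m.$$
Taking $c=\max\{2,c'\}$ completes the induction, since $\log^2m+\log^3m\le\log^3(2m)$. ∎

Lemma 5 controls the error of an average voter. To control every voter, we reduce the electorate to a few delegates whose estimates we can afford to test. Draw $r$ pairs of candidates independently and uniformly. A voter's answers on these pairs form her *fingerprint*. The next lemma does not require the order to be known.

**Lemma 6.** *Let $0<\kappa\le m$ and $r=\lceil(m/\kappa)\ln(100m^4)\rceil$. There are at most $\min\{r+1,m^2\}$ distinct fingerprints. With probability at least $0.99$, all voters $t,t'$ with equal fingerprints satisfy $\|P_t-P_{t'}\|_1\le\kappa$.*

*Proof.* Each of the $r$ answers changes at most once along a single crossing order, and there are at most $m^2$ distinct votes. This gives the count. By (1), two votes at distance more than $\kappa$ disagree on more than a $\kappa/m$ fraction of all pairs. They share a fingerprint with probability at most $e^{-\kappa r/m}$. Take a union bound over at most $m^4$ pairs of votes. ∎

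**Theorem 1.** *Assume a known order and random access, and let $0<k\le m$. With an expected $\tilde O(m+m^2/k^2)$ queries, we can find rankings that, with probability at least $0.97$, satisfy $\|R_t-P_t\|_1\le k$ for all $t$.*

*Proof.* We first show how to achieve, within this query bound,
$$\mathbb E\,\frac1n\sum_t\|R_t-P_t\|_1\le k/256.\tag{4}$$
Add fewer than $m$ dummy candidates, in a fixed order at the bottom of every vote, to reach a power of two. Split the voters into at most $w$ intervals of spread at most $m^2/w$, and run Algorithm 1 on each. Discard the dummies and round by Observation 1. The expected cost is $\tilde O(wm)$, and the expected average error is $O(\sqrt{m/w}\log^3m)$. A suitable $w=O(1+m(\log^6m)/k^2)$ gives (4).

Now apply Lemma 6 with $\kappa=k/2$. One binary search per sampled pair determines all the fingerprints. Choose one voter, the *delegate*, for each fingerprint. Their number $N$ is $O((m/k)\log m)$ and at most $m^2$. It suffices to achieve error $k/2$ for every delegate and copy her ranking to the voters she represents.

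We use $T=\lceil\log(100N)\rceil=O(\log m)$ rounds. In each round, run the procedure for (4) on the profile of unfinished delegates, and test each resulting ranking as follows. Put
$$\phi_t=\frac{K(R_t,P_t)}{\binom m2},\qquad\gamma=\frac{km}{4\binom m2}.$$
Estimate $\phi_t$ by asking $t$ about $O((m/k)\log m)$ random pairs, so that (2) holds with $\eta=\gamma/4$ except with probability at most $1/(100NT)$. If the estimate is at most $3\gamma/8$, keep $R_t$ and declare $t$ finished.

Suppose (2) holds for this test. If $R_t$ is kept, then $\phi_t\le\gamma$, and (1) gives $\|R_t-P_t\|_1\le k/2$. Conversely, if $\|R_t-P_t\|_1\le k/64$, then $\phi_t\le\gamma/16$ and $R_t$ is kept.

By (4), the expected fraction of unfinished delegates with error above $k/64$ is at most $1/4$. Allowing for faulty tests, each round at least halves the expected number of unfinished delegates. So some delegate remains after $T$ rounds with probability at most $0.01$. Faulty tests and the failure of Lemma 6 each add at most $0.01$. The tests use $O(NT(m/k)\log m)=\tilde O(m^2/k^2)$ queries in total. ∎

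For larger $p$ we must also exclude rare large displacements. We do so by locating every candidate among randomly chosen landmarks.

**Lemma 7.** *Let $0<k\le m$ and $1\le q\le m$. With probability at least $0.99$, we can achieve $\|R_t-P_t\|_\infty\le k$ for all $t$ using either*

*(a) $\tilde O(m^2/k)$ queries, or*

*(b) an expected $\tilde O(m^2/q+mn\sqrt q/k)$ queries.*

*Proof.* Draw $r=\lceil(m/k)\ln(100m^3)\rceil$ independent uniform candidates as landmarks. There are at most $m^2$ distinct votes. So, with probability at least $0.99$, every run of $\lceil k\rceil$ consecutive positions in every vote contains a landmark. The cuts $(t,z)$ at the landmarks $z$ then divide vote $t$ into consecutive blocks of size at most $\lceil k\rceil$. Ordering each block arbitrarily gives error at most $k$. It remains to determine these cuts.

For (a), use one binary search for each landmark and each other candidate.

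For (b), split the voters into at most $\lceil m/q\rceil$ intervals of spread at most $mq$. In each interval $W$, find a list $\pi_W$ by Lemma 4, independently of the landmarks, and make the preliminary queries of Lemma 2. This costs an expected $\tilde O(m^2/q)$ queries in total. The $r|W|$ required cuts in $W$ separate an expected $r|W|\,\mathbb E\operatorname{len}(\pi_W)=O(r|W|\sqrt q\log^2m)$ consecutive pairs in total. Apply Lemma 2 and sum over $W$. ∎

To combine the two guarantees, define, for $q>0$,
$$\Lambda(q)=\min\{\sqrt q,\ nq/m\},\qquad g_p(q)=\sqrt q\,\Lambda(q)^\theta.$$
We have $g_p(aq)\ge\sqrt a\,g_p(q)$ for $a\ge1$. The unique solution of $g_p(q)=k$ is
$$q_k=\max\left\{k^{2/(1+\theta)},\ \big(k(m/n)^\theta\big)^{2/(1+2\theta)}\right\}.$$
In this notation,
$$F=m+\frac{m^2}{\max\{m/n,\ q_k\}}.\tag{5}$$

**Theorem 2.** *Assume a known order and random access, and let $\max\{1,m/n\}\le q\le m$. With $\tilde O(m^2/q)$ queries we can find rankings that, with probability at least $0.95$, satisfy*
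$$\|R_t-P_t\|_p\le g_p(q)/2\qquad\text{for all }t\text{ and all }p\in[1,\infty].$$
*Consequently, for $1\le k\le m$, error $k/2$ is achievable with this probability using $\tilde O(F)$ queries.*

*Proof.* Put $\alpha=\sqrt q/8$ and $\beta=\alpha\Lambda(q)$. Theorem 1 gives rankings $A_t$ with $\|A_t-P_t\|_1\le\alpha$. Lemma 7 gives rankings $B_t$ with $\|B_t-P_t\|_\infty\le\beta$, using part (a) if $\Lambda(q)=\sqrt q$ and part (b) otherwise. The expected cost is $\tilde O(m^2/q)$. After we impose a worst case limit on the queries, both succeed with probability at least $0.95$.

Let $v_t(x)$ be the point of $[B_t(x)-\beta,B_t(x)+\beta]$ nearest to $A_t(x)$. This interval contains $P_t(x)$, so
$$\|v_t-P_t\|_1\le\alpha\quad\text{and}\quad\|v_t-P_t\|_\infty\le2\beta.$$
Thus $\|v_t-P_t\|_p\le\alpha^{1-\theta}(2\beta)^\theta\le g_p(q)/4$. Round $v_t$ by Observation 1.

For the last statement, sort every vote if $q_k<m/n$. Otherwise take $q=\min\{q_k,m\}$ and use (5). ∎

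We next show that this tradeoff is tight. We represent candidates by lines in the plane. Whenever a sloped line meets a large group of identical horizontal lines exactly at a voter, that voter may place it on either side of the group. These choices are independent, and guessing one wrongly causes a large displacement.

**Lemma 8.** *Let $\max\{1,m/n\}\le q\le m/4$. There is a distribution on profiles, all single crossing in the order $1,\dots,n$, on which every algorithm making at most $m^2/(2048q)$ queries has*
$$\max_t\|R_t-P_t\|_p\ge g_p(q)/2048$$
*with probability at least $1/2$.*

*Proof.* Put
$$L=\lfloor\Lambda(q)\rfloor,\qquad A=\lfloor\sqrt q/L\rfloor,\qquad J=\lfloor m/(4q)\rfloor.$$
These are positive integers satisfying
$$L\ge\Lambda(q)/2,\qquad \sqrt q/2\le AL\le\sqrt q,\qquad J\ge m/(8q),\qquad LJ\le n.$$

*The candidates.* Consider the grid $\Gamma=[LJ]\times[AJ]$ and the directions $(d,a)\in[L]\times[A]$ with $\gcd(d,a)=1$. Their number $D$ satisfies $AL/2\le D\le AL$, because the reciprocals of the squares of the primes sum to less than $1/2$.

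Create one *sloped* candidate for each line that meets $\Gamma$ and has one of these directions. The leftmost grid point of a line with direction $(d,a)$ lies in the first $d$ columns or the first $a$ rows. So there are at most $2ALJ$ lines per direction, and at most $2A^2L^2J\le m/2$ in all.

For each $y\in[AJ]$, create a *wall* of $H=2AL^2$ candidates, all represented by the horizontal line at height $y$. The walls also use at most $m/2$ candidates. Any remaining candidates go at the bottom of every vote in a fixed order.

*The votes.* Voter $t$ ranks the candidates by decreasing height at abscissa $t$. Draw an independent fair bit for each point $(t,y)\in\Gamma$ and each sloped line through it. The bit decides whether voter $t$ places that candidate above or below the wall at height $y$. Break all remaining ties by a fixed order.

Distinct lines meet at most once, and members of one wall never change order. Hence every such profile is single crossing. The number of bits is
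$$I=ALJ^2D\ge(ALJ)^2/2\ge m^2/(512q).$$

*The error.* The $H+D$ candidates through $(t,y)$ occupy positions $j+1,\dots,j+H+D$ of vote $t$, where $j$ does not depend on the bits. A sloped candidate among them has position at most $j+D$ or at least $j+H+1$, according to its bit. These two thresholds differ by at least $H/2$. Interpret the output as a guess of each bit by comparing the reported position with the midpoint of the thresholds. A wrong guess means a displacement of at least $H/4$.

Each query can be answered by revealing at most two bits, so at least $I/2$ bits stay unrevealed. By Observation 2, with probability at least $1/2$ there are at least $I/4$ wrong guesses. Some voter then has at least
$$\frac I{4LJ}\ge\frac{(AL)^2J}{8L}\ge\frac m{256L}$$
wrong guesses, on distinct candidates. Her error is at least
$$(256L)^{-1/p}\,\frac H4\ge\frac{\sqrt q\,L^\theta}{1024}\ge\frac{g_p(q)}{2048}.\qquad∎$$

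Our remaining lower bounds use a simpler family of votes. Assume $1\le k\le m/1000$. Take $h=\lfloor m/4\rfloor$ *movers* $x_1,\dots,x_h$, and let the other candidates form a wall in a fixed order. For a set $U$ of movers, the vote $V(U)$ lists $U$ by decreasing index, then the wall, and then the other movers by increasing index.

**Observation 3.** *Each comparison in $V(U)$ is either fixed or determined by the membership of one mover in $U$. If $U_1\subseteq\dots\subseteq U_n$, then $V(U_1),\dots,V(U_n)$ is single crossing in this order.*

Indeed, $x_j$ beats a wall candidate, or a mover $x_i$ with $i<j$, exactly when $x_j\in U$.

Movers in $U$ have position at most $m/4$, and the other movers have position above $3m/4$. We interpret $R_t(x)\le m/2$ as the guess that $x\in U_t$. Put
$$b=\lfloor m(4k/m)^p\rfloor+1,$$
with $b=1$ for $p=\infty$. Then $b\le5k\le h/40$, $h/b=\Theta(s)$, and $(b/m)^{1/p}\,m/4>k$. The last inequality has two consequences:

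- If $b$ guesses in one vote are wrong, the error of that vote exceeds $k$.
- If $|U|=b$, no ranking is within error $k$ of both $V(U)$ and $V(\emptyset)$.

**Theorem 3.** *For $1\le k\le m/1000$, $(k,p)$-Elicitation requires $\Omega(F)$ queries, even with a known order and random access.*

*Proof.* First give all voters the same vote $V(U)$, with $U$ uniformly random. After at most $h/2$ queries, at least $h/4\ge b$ guesses for voter 1 are wrong with probability at least $1/2$. So $\Omega(m)$ queries are necessary.

Now put $q=\max\{m/n,2^{24}q_k\}$. If $q>m/4$, then $F=O(m)$ by (5), and we are done. Otherwise $g_p(q)\ge4096k$, and Lemma 8 gives the bound $\Omega(m^2/q)=\Omega(F)$. ∎

We now turn to sequential access. Here the algorithm may discover that a mover has jumped when it is too late to find out exactly where the jump occurred.

**Theorem 4.** *For $1\le k\le m/1000$, $(k,p)$-Elicitation under sequential access requires $\Omega(ns+m\min\{n,s\})$ queries, even if the voters arrive in a known single crossing order.*

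*Proof.* We prove the two terms separately.

*The term $ns$.* Choose $u=\lfloor h/b\rfloor=\Theta(s)$ disjoint sets $B_1,\dots,B_u$ of $b$ movers each. A query *touches* $(t,i)$ if it is put to voter $t$ and its answer is determined by a mover in $B_i$. Suppose the algorithm makes fewer than $nu/3$ queries, and run it on the profile in which all votes are $V(\emptyset)$. Some $(t,i)$ is touched with probability less than $1/3$.

Consider two profiles in which the voters before $t$ have vote $V(\emptyset)$ and those after $t$ have vote $V(B_i)$. Voter $t$ has vote $V(\emptyset)$ in one and $V(B_i)$ in the other. Fix coins for which the original run does not touch $(t,i)$. Both new runs follow the original one until $t$ is released, and they agree with each other afterwards. So with probability more than $2/3$ the two outputs are equal, and then at least one is wrong. The algorithm cannot succeed on both profiles with probability $2/3$.

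*The term $m\min\{n,s\}$.* Put $\ell=\min\{n,\lfloor h/(12b)\rfloor\}$, so that $\ell\ge1$ and $\ell=\Theta(\min\{n,s\})$. Give each mover an independent uniform time $\tau(x)\in[2\ell]$ and an independent fair bit. For $t\le\ell$, put $x$ in $U_t$ if $\tau(x)<t$, or if $\tau(x)=t$ and its bit is 1. For $t>\ell$, let $U_t=\{x:\tau(x)\le\ell\}$. These sets are nested, and voter $t$ has vote $V(U_t)$.

We give the algorithm extra information. When it releases a voter $t\le\ell$, we announce all movers with $\tau(x)=t$. When it asks such a voter a query determined by $x$, we tell it whether $\tau(x)=t$. If so, we also reveal the bit of $x$ and call $x$ *caught*. This information determines all the answers.

If a query to voter $t$ can catch a new mover, that mover's time is conditionally uniform on $\{t,\dots,2\ell\}$. So each query catches a new mover with probability at most $1/\ell$. If the algorithm makes at most $h\ell/60$ queries, then with probability at least $0.9$ it catches at most $h/6$ movers.

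By Chebyshev's inequality, at least $h/3$ movers have $\tau(x)\le\ell$ with probability at least $1-9/h\ge0.9$. So, with probability at least $0.8$, at least $h/6$ of these movers have unrevealed bits. The ranking $R_{\tau(x)}$ guesses the bit of $x$. By Observation 2, with probability at least $0.4$ at least $h/12$ of these guesses are wrong. One vote then has at least $h/(12\ell)\ge b$ wrong guesses, and the algorithm fails. ∎

### 3.2 Results: Unknown Single Crossing Order

In this section we assume $1\le k\le m/1000$. If $s=m$, sorting every vote meets both upper bounds below. So in their proofs we assume that $p<\infty$ and $s=(m/k)^p$.

We apply Lemma 6 with $\kappa=m/(2^ps)$, which gives fingerprints of length $r=O(s\log m)$. With probability at least $0.99$, all voters with equal fingerprints satisfy
$$\|P_t-P_{t'}\|_p^p\le m^{p-1}\|P_t-P_{t'}\|_1\le(k/2)^p.\tag{6}$$
This already matches Theorem 4 in the hardest sequential model.

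**Theorem 5.** *With an unknown order and sequential access in any arrival order, $(k,p)$-Elicitation can be solved with $\tilde O(ns+m\min\{n,s\})$ queries.*

*Proof.* Ask each arriving voter for her fingerprint. If it is new, sort her vote. Otherwise copy the vote stored for that fingerprint. Correctness follows from (6). We spend $nr$ queries on fingerprints and sort at most $\min\{n,r+1\}$ votes. ∎

With random access, the fingerprints also reveal enough of the order for us to use the main algorithm.

**Theorem 6.** *With an unknown order and random access, $(k,p)$-Elicitation can be solved with $\tilde O(ns+F)$ queries.*

*Proof.* Obtain all fingerprints with $nr$ queries, and choose one delegate per fingerprint. Along any single crossing order, each coordinate of the fingerprint changes at most once. Hamming distance is therefore additive along that order. The two delegates farthest apart are its ends, and sorting the delegates by distance from either end recovers their order or its reverse.

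Apply Theorem 2 to the delegates to obtain error $k/2$. This costs $\tilde O(F)$ queries, since $F$ is nondecreasing in the number of voters. Copy each delegate's ranking to the voters she represents. By (6), all errors are at most $k$ with probability at least $0.94$. ∎

The additional term $ns$ is necessary, because any voter could be the only one who disagrees with the rest.

**Theorem 7.** *With an unknown order and random access, $(k,p)$-Elicitation requires $\Omega(ns+F)$ queries.*

*Proof.* Theorem 3 gives $\Omega(F)$. For the other term, use the sets $B_1,\dots,B_u$ from the proof of Theorem 4. If the algorithm makes fewer than $nu/3$ queries, then some $(t,i)$ is touched with probability less than $1/3$ when all votes are $V(\emptyset)$.

Change only vote $t$, to $V(B_i)$. The new profile is single crossing in any order that puts $t$ last. With the same coins, the algorithm gives equal outputs on the two profiles with probability more than $2/3$. No output is correct for both, so it cannot succeed on each with probability $2/3$. ∎

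## 4 Conclusions and Future Work

We have determined, up to logarithmic factors, the randomized query complexity of eliciting single crossing profiles with error $1\le k\le m/1000$, for every fixed $\ell_p$ measure and in every access model of [DM16]. The savings are largest for the footrule under random access with a known order. There, $\tilde O(m)$ queries recover every vote with average displacement $\sqrt m$.

We have not optimized the logarithmic factors, and our lower bounds do not account for the factor $\log n$. It also remains open whether a deterministic algorithm can match Theorem 1.
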